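# Bayes-Optimal Collaborative Filtering Without a Model of Taste, when Popularity Follows a Steep Zipf Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider about $n$ ratings of tuples drawn from $K$ categories (people, movies, and so on), each of size $\Theta(n)$. Ratings take finitely many values and depend on independent hidden tastes through an arbitrary measurable kernel. The rated tuples are sampled independently of the tastes, according to Zipf laws with exponents $\alpha_j\in(0,1)$. Put $\sigma=\sum_j(1-\alpha_j)$. If $\sigma<1$, we prove that a single algorithm, which knows nothing about the kernel, asymptotically attains the Bayes-optimal prediction loss for every kernel. Its running time exceeds linear by an arbitrarily slowly growing factor. If $\sigma>1$, we give planted partition models in which all bounded-depth predictors miss the optimum. In those models, an optimal polynomial time algorithm would contradict the conjectured optimality of belief propagation under uniform popularity.

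## 1 Introduction

A recommendation system predicts unseen ratings from very few observed ones, usually without a trustworthy model of how ratings arise. Dubhashi, Laura and Panconesi [9] showed that a simple greedy algorithm recovers a planted partition of people and movies in linear time. They treated two categories, a few classes and large degrees, and they regarded this as a test-bed for more realistic data. The question behind their work is whether a simple, fast algorithm can do as well as any method on such data.

In this paper a typical person rates a bounded number of movies, there may be any fixed number of categories, and tastes may be of any kind. Exact recovery is then impossible. The benchmark is the *Bayes predictor*, which knows the model and has unlimited time. When all vertices are equally popular, this benchmark is believed to be out of reach of polynomial time algorithms, even for known planted partition models [8].

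We show that the answer changes when popularity is sufficiently skewed. Let the $i$-th most popular vertex of category $j$ be sampled with frequency proportional to $i^{-\alpha_j}$, where $0<\alpha_j<1$, independently of the tastes. Suppose that
$$\sigma:=\sum_{j=1}^K(1-\alpha_j)<1 .$$
For two categories this says $\alpha_{\rm people}+\alpha_{\rm movies}>1$. For ratings in a finite set, and any $k$ and $\epsilon>0$, we give a linear time algorithm whose logarithmic loss is, for large $n$, at most
$$\text{Bayes loss}+\frac{K}{1-\sigma}\cdot(\text{error of the best $k$-class approximation of the model})+\epsilon .$$
This holds for all models at once and at every fixed average degree (Theorem 1). Letting $k$ grow slowly gives one algorithm that is asymptotically optimal for every model (Theorem 2). Theorem 3 shows in what sense the condition on $\sigma$ is sharp.

The algorithm labels the most popular vertices greedily, and then learns how ratings depend on small neighborhoods. The main difficulty is that finitely many labels describe tastes only approximately. The labels sit on a tiny fraction of the vertices, so their information must pass through many rounds of inference, and every round could amplify the error. We prove that the total amplification is at most $1/(1-\sigma)$, whatever the model.

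We do not treat $\sigma=1$, or tables in which tastes affect which tuples get rated. The constants in the running time are very large.

### 1.1 Relation to Past Research

Our greedy phase descends from Condon and Karp [7] and from its interleaved version in [9]. Tables with several categories were studied in [10]. Mathieu and Schudy [16] analyzed exhaustive search on a sample, followed by greedy extension, for dense optimization problems.

Two lines of work are closest to our result. The first handles broad classes of latent variable models, by spectral methods [5] or by comparing neighborhoods [3]. It proves consistency when the number of ratings per vertex tends to infinity. For three uniformly sampled categories of size $n$, there is evidence that efficient algorithms need about $n^{3/2}$ ratings [1].

The second line obtains exactly optimal accuracy at bounded degree, for block models. This is known for two symmetric communities [18, 21], and for more communities when the signal is strong enough [6, 11]. We know of no earlier efficient algorithm that is optimal at bounded degree for arbitrary kernels.

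Several ingredients have precedents. Heavy-tailed degrees make iterative decoding of erasure codes optimal [15], and they are known to help community detection [19, 20]. Comparing channels along the belief propagation recursion is standard; see [11]. Our thinning argument is an analogue of the contraction property of sublinear monotone maps [13]. Equation (8) below is a form of the area theorem of coding theory [17]. Comparing two solutions of a sublinear equation through an energy was suggested by [4]. The main new step is Proposition 3(b), together with its use in Proposition 4.

## 2 Planted Models

**Tastes and ratings.** Fix $K\ge2$ and a finite set $\mathcal Y$ of ratings. Category $V_j$ has $n_j$ vertices, with $n_j/n\to\nu_j\in(0,\infty)$. Every vertex $v$ has an independent *taste* $x_v$, uniform on $[0,1]$. A *kernel* is any measurable map $f$ from $[0,1]^K$ to distributions on $\mathcal Y$. Every tuple $e\in V_1\times\dots\times V_K$ has one rating $Y_e\sim f(x_e)$, and the ratings are independent given the tastes.

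Any standard probability space of tastes can be encoded in $[0,1]$. By the Aldous–Hoover theorem [12], every infinite separately exchangeable array of ratings is a mixture of these models. For $K=2$, binary ratings and a step kernel with values $p$ and $r$, the array $Y$ is the planted graph of [9], with independently chosen classes.

**Popularity.** Let $w_j(u)=u^{-\alpha_j}b_j(u)$ be a probability density on $(0,1]$. Here $0<\alpha_j<1$, and $b_j$ is bounded and non-increasing with $b_j(1)>0$. Constant $b_j$ gives the pure Zipf law. The vertex of rank $i$ in $V_j$ has probability $p_j(i)\propto w_j(i/n_j)$, so
$$p_j(i)=\Theta\big(n^{\alpha_j-1}i^{-\alpha_j}\big).\tag{1}$$
The *table* consists of a Poisson$(n)$ number of *records* $(e,Y_e)$. The members of each $e$ are drawn from $p_1,\dots,p_K$, independently of each other and of everything else. The algorithm sees the table, but not the ranks, the tastes or $f$.

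**Prediction.** A *query* $e$ is drawn like one more record. A predictor outputs a distribution $q$ on $\mathcal Y$, and its *loss* is $\mathbb E[-\ln q(Y_e)]$. The least possible loss, given knowledge of $f$ and the ranks, is
$$\mathrm{Opt}_n(f)=H(Y_e\mid e,\text{table}).$$

For uniform $x\in[0,1]^K$ and $y\sim f(x)$, the error of the best $k$-class approximation is
$$\eta_k(f)=\inf_{q_1,\dots,q_K:[0,1]\to[k]}H\big(y\mid q_1(x_1),\dots,q_K(x_K)\big)-H(y\mid x),$$
where the $q_j$ are measurable. It is zero for models with at most $k$ classes per category. For every $f$ it tends to zero as $k\to\infty$, by martingale convergence along dyadic partitions.

## 3 The Algorithm

The algorithm has four phases and uses constants $k,\zeta,N_0,s,m,t,\Delta$.

A *rule* $c$ assigns a distribution $c(\cdot\mid z)$ on $\mathcal Y$ to each tuple of labels $z\in[k]^K$. Fix a finite set $\mathcal C$ of strictly positive rules such that every rule $c$ satisfies $c'\ge e^{-\zeta}c$ for some $c'\in\mathcal C$. Such a set is obtained by smoothing and rounding. Given a rule and labels, the *cost* of a record is $-\ln c(Y_e\mid z_e)$.

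**Phase 1.** Set each record aside for Phase 4 with probability $n^{-1/2}$. Declare each vertex a *pilot* with probability $\zeta$. Split the remaining records that consist only of pilots into two batches, by fair coins. Sort the pilots of $V_j$ by decreasing number of occurrences in the first batch, and let $P_j(N)$ be the first $N$ of them.

**Phase 2.** We maintain a labelled set in each category. We use only the second-batch records that lie in the product of the current sets.

Start with the sets $P_j(N_0)$. By exhaustive search, find the labels and the rule $c\in\mathcal C$ of least total cost. This rule is kept from now on.

Then, for $N=N_0,2N_0,\dots$ as long as $2N\le sn$, go through $j=1,\dots,K$ in turn. Enlarge the set of category $j$ to $P_j(2N)$, and give each of its vertices the label that minimizes the cost of that vertex's records.

**Phase 3.** Consider a non-pilot vertex with at least $m$ records whose other members are all labelled. Choose $m$ of these records at random. The label that minimizes their cost is the *tag* of the vertex. Other vertices get no tag.

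**Phase 4.** The *bulk* consists of the records that contain no pilot and were not set aside. The *view* of a tuple is the list of depth-$t$ neighborhoods of its members in the bulk, with categories, ratings and tags, up to isomorphism. The view is $\bot$ if the tuple contains a pilot. It is also $\bot$ unless these neighborhoods are disjoint trees with at most $\Delta$ vertices in all.

For each view, count the ratings of the set-aside records that have this view, add one to every count, and normalize. Answer a query with the distribution stored for its view.

## 4 Analysis

### 4.1 Overview

Throughout this section $\sigma<1$. Every $o(1)$ refers to $n\to\infty$ and is uniform in $f$. We establish the following statements.

- After Phase 1, the sets $P_j(N)$ span many more than $N$ records.
- During Phase 2, the expected cost increases by only a small total amount.
- After Phase 3, the tags describe the tastes with error at most about $K\eta_k(f)$.
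- In Phase 4, this error is multiplied by at most $1/(1-\sigma)$, however rare the tags are.

The last statement concerns trees, and we prove it first.

### 4.2 Experiments and Trees

An *experiment* is a random observation of one taste. The experiment $X$ reveals the taste. Write $E\preceq E'$ if $E$ can be simulated from the outcome of $E'$. The experiment $\varepsilon E$ shows the outcome of $E$ with probability $\varepsilon$, independently of everything, and otherwise shows a blank.

For a tuple $E=(E_1,\dots,E_K)$, let $h(E)$ be the entropy of $y\sim f(x)$ given independent runs of the $E_j$ on the uniform tastes $x_j$. We write $E_{-j}$ for the tuple without its $j$-th entry, and $X$ also for $(X,\dots,X)$. Tuples are compared entry by entry.

**Lemma 1.** *Let $E_l\preceq E_l'$. For experiments $C$ on the other categories, put $d(C)=h(E_l,C)-h(E'_l,C)$. If $C_i\succeq\varepsilon_iC_i'$ for all $i\ne l$, then $d(C)\ge d(C')\prod_i\varepsilon_i$. In particular, $d$ is monotone in $C$.*

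*Proof.* Let $O'$ be the outcome of $E'_l$, let $O$ be the outcome of $E_l$ simulated from it, and let $Q$ be the outcome of $C$. Since $Q$ is independent of $(O,O')$,
$$d(C)=I(O';y\mid O,Q)=I(O';y,Q\mid O).$$
By data processing, this is at least $d((\varepsilon_iC'_i)_i)$. The latter is an average of non-negative terms over the patterns of blanks. The pattern without blanks contributes $d(C')\prod_i\varepsilon_i$. ∎

Upgrading the entries of a tuple $S$ to $X$ one at a time, we obtain
$$h(S)-h(X)\le\sum_j\big(h(S_j,X_{-j})-h(X)\big).\tag{2}$$

Let $U_j$ have density $w_j$, and put $W_j=w_j(U_j)/\nu_j$. This variable is bounded below by a positive constant. For a *density* $\lambda>0$, let $D_j^\lambda$ be Poisson with random mean $\lambda W_j$.

The experiment $T_j^\lambda E$ on a vertex of category $j$ creates $D_j^\lambda$ records through that vertex. Their other members are new vertices with independent tastes. It shows the ratings of these records and the outcomes of $E_{-j}$ on the new vertices. The map $T^\lambda=(T^\lambda_j)_j$ is monotone in both $E$ and $\lambda$.

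Put $X^0=X$ and $X^{t+1}=T^1X^t$. Thus $X^t$ shows a random tree of depth $t$, with its ratings and with the true tastes at depth $t$. By induction, $X^{t+1}\preceq X^t$.

**Proposition 1.** *For each fixed $t$, $\mathrm{Opt}_n(f)\ge h(X^t)-o(1)$.*

*Proof.* Explore the table outward from the query. Each new vertex $v$ of category $j$ is drawn from $p_j$. Its number of further records is Poisson with mean $(1+o(1))np_j(v)$, and this mean converges in law to $W_j$. The number of explored vertices is tight and $\max_i p_j(i)\to0$, so a repeated vertex has probability $o(1)$. Hence the $K$ neighborhoods converge in total variation to disjoint independent trees with offspring laws $D^1_j$. None of this involves $f$.

Now reveal the tastes of all vertices at distance at least $t$ from the query. This can only lower the entropy. It makes the ratings outside the trees irrelevant, and leaves exactly the experiments $X^t$. ∎

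### 4.3 A Thinning Argument

Put $\theta_j=(1-\alpha_j)/\alpha_j$.

**Lemma 2.** *For $d\ge1$ and $0<\varepsilon\le1$,*
$$\Pr[D_j^{\varepsilon\lambda}\ge d]\ge\varepsilon^{\theta_j}\Pr[D_j^\lambda\ge d],\qquad d\Pr[D_j^\lambda=d]\le\theta_j\Pr[D_j^\lambda\ge d].$$

*Proof.* Drop the index $j$ and let $a=\varepsilon^{1/\alpha}$. Since $b$ is non-increasing, $w(au)\ge w(u)/\varepsilon$. For $z>0$, the set where $w/\nu>z$ is an interval with endpoints $0$ and some $u_0$. Therefore
$$\Pr[\varepsilon W>z]\ge\int_0^{au_0}w(u)\,du=a\int_0^{u_0}w(au)\,du\ge\varepsilon^\theta\Pr[W>z].$$
The probability that a Poisson variable is at least $d$ is an increasing function of its mean, so the first inequality follows. It is an equality at $\varepsilon=1$. Comparing the derivatives of its two sides there gives the second inequality. ∎

For $0<\tau\le1$, write $\tau\circ E=(\tau^{1-\alpha_j}E_j)_j$. The probability of no blank is $\tau^\sigma\ge\tau$, so
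$$h(\tau\circ E)\le h(E)+(1-\tau)\ln|\mathcal Y|.\tag{3}$$

**Proposition 2.** *If $E\succeq\tau\circ E'$ and $\lambda\le\lambda'$, then $T^\lambda E\succeq\tau'\circ T^{\lambda'}E'$, where $\tau'=\tau^\sigma(\lambda/\lambda')^{1/(1-\sigma)}$.*

*Proof.* From $T_j^\lambda E$, simulate $T_j^\lambda(\tau\circ E')$ and discard every record that contains a blank. The result is $T_j^{\varepsilon\lambda'}E'$, where
$$\varepsilon=(\lambda/\lambda')\,\tau^{\sigma-(1-\alpha_j)}\ge(\lambda/\lambda')\,\tau^{\sigma\alpha_j}.$$
By Lemma 2, its number of records stochastically dominates the variable that equals $D_j^{\lambda'}$ with probability $\varepsilon^{\theta_j}$ and is zero otherwise. These numbers are independent of the taste. So, by discarding further records, we can simulate $\varepsilon^{\theta_j}T_j^{\lambda'}E'$. Finally, $\varepsilon^{\theta_j}\ge(\tau')^{1-\alpha_j}$ because $\alpha_j\ge1-\sigma$. ∎

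Now fix a tuple $S$ of experiments, which will describe the tags, and a rate $\rho>0$. Let $E^0_\lambda=(\rho S_j)_j$. Let the $j$-th entry of $E_\lambda^{t+1}$ consist of $T_j^\lambda E^t_\lambda$ and an independent run of $\rho S_j$. Thus $E^t_\lambda$ shows a rated tree of depth $t$ in which each vertex is tagged with probability $\rho$.

Define $F^t_\lambda$ in the same way, with $X$ in place of $S$. Both families increase with $t$ and with $\lambda$, and $E^t_\lambda\preceq F^t_\lambda$.

Put $\kappa=(1-\sigma)^{-2}$, and choose $\tau_0>0$ with $\tau_0^{1-\alpha_j}\le\rho$ for all $j$. Proposition 2 and induction on $t$ give
$$E^t_\lambda\succeq(\lambda/\lambda')^\kappa\circ E^t_{\lambda'},\qquad F^t_\lambda\succeq(\lambda/\lambda')^\kappa\circ F^t_{\lambda'}\qquad(\lambda\le\lambda'),\tag{4}$$
$$F^t_\lambda\succeq\big(\lambda^\kappa\tau_0^{\sigma^t}\big)\circ X^t\qquad(\lambda\le1).\tag{5}$$

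By (5), rare *exact* tags are as good as a fully revealed boundary. Approximate tags need a different argument, because $S$ need not dominate $\varepsilon X$ for any $\varepsilon>0$.

### 4.4 An Entropy Argument

Take $d$ records through a common vertex of category $j$, with all other members distinct. Let $y_i$ be the rating of record $i$, and let $O_i$ be the outcome of $E_{-j}$ on its other members. Define
$$g_j(E,d)=H(y_1,\dots,y_d\mid O_1,\dots,O_d),\qquad G_j^\lambda(E)=\mathbb E\,\frac{g_j(E,D+1)}{D+1},$$
where $D=D_j^\lambda$. By the chain rule,
$$\mathbb E\,[g_j(E,D+1)-g_j(E,D)]=h(T_j^\lambda E,E_{-j}).\tag{6}$$

**Proposition 3.** *Let $E\preceq E'$. Write $T=T_j^\lambda$ and $\Lambda=G_j^\lambda(E)-G_j^\lambda(E')$. Then:*

*(a) $h(TE,E_{-j})-h(TE,E'_{-j})\le\Lambda\le h(TE',E_{-j})-h(TE',E'_{-j})$.*

*(b) $\alpha_j\Gamma\le\Lambda\le\Gamma$, where $\Gamma=h(TE,E_{-j})-h(TE',E'_{-j})$.*

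*(c) $\frac{d}{d\lambda}\big(\lambda G_j^\lambda(E)\big)=h(T_j^\lambda E,E_{-j})$ for fixed $E$.*

*Proof.* Simulate each $O_i$ from the corresponding outcome $O_i'$ of $E'_{-j}$. Then
$$\varphi(d):=g_j(E,d)-g_j(E',d)=\sum_{i=1}^da(i,d),\qquad a(i,d)=I(O_i';y_{\le d}\mid O_{\le d},O'_{<i}).$$
The pairs $(O_i,O_i')$ are independent of each other, so
$$a(i,d)=I\big(O'_i;\ y_{\le d},(O_l)_{l\ne i},O'_{<i}\ \big|\ O_i\big).$$
The records are exchangeable, and raising $i$ or $d$ only adds variables to the second argument. Hence $a(i,d)$ is non-decreasing in both $i$ and $d$. It follows that $\psi(d)=\varphi(d+1)/(d+1)$ is non-negative and non-decreasing, and that
$$a(1,d+1)\le\psi(d)\le a(d+1,d+1).$$
Also $\psi\le\ln|\mathcal Y|$ and $\Lambda=\mathbb E\psi(D)$.

The pair $(O_{d+1},O'_{d+1})$ is independent of everything in the first $d$ records. So the two bounds on $\psi(d)$ equal, respectively,
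$$I(O'_{d+1};y_{d+1}\mid O_{d+1},y_{\le d},O_{\le d})\quad\text{and}\quad I(O'_{d+1};y_{d+1}\mid O_{d+1},y_{\le d},O'_{\le d}).$$
Averaging over $d=D$ gives (a).

For (b), we have $\varphi(d+1)-\varphi(d)=\psi(d)+d\,(\psi(d)-\psi(d-1))$. By (6),
$$\Gamma-\Lambda=\sum_{d\ge1}d\Pr[D=d]\,\big(\psi(d)-\psi(d-1)\big).$$
This sum is non-negative. By Lemma 2, it is at most
$$\theta_j\sum_{d\ge1}\Pr[D\ge d]\,\big(\psi(d)-\psi(d-1)\big)\le\theta_j\Lambda .$$
Since $1+\theta_j=1/\alpha_j$, part (b) follows.

For (c), the form of the Poisson probabilities gives $\lambda G_j^\lambda(E)=\mathbb E[g_j(E,D)/W_j]$. Differentiate for fixed $W_j$ and use (6). The increments of $g_j$ are bounded, which justifies differentiating under the expectation. ∎

The next proposition is the heart of the paper.

**Proposition 4.** *Fix $k$ and $\epsilon>0$. For every sufficiently small $\rho>0$ there is a depth $t$ with the following property. For every kernel, every tuple $S$ of experiments with outcomes in $[k]$, and every $\lambda_0\in[\frac12,1]$,*
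$$h(E^t_{\lambda_0})\le h(X^t)+\frac{h(S)-h(X)}{1-\sigma}+O(1-\lambda_0)+\epsilon .$$

*Proof.* Implicit constants depend only on $K$, the $\alpha_j$ and $|\mathcal Y|$. We compare $E$ with $F$ along a sequence of densities. Put $\delta=\sqrt\rho$ and $\lambda_i=\lambda_0(1+\delta)^i$ for $0\le i\le J$, where $J$ is least with $(1+\delta)^J\ge2\rho^{-K}$. Then $\lambda_J\ge\rho^{-K}$, and $J\rho\to0$ as $\rho\to0$.

*Step 1: approximate fixed points.* Choose $t_1\ge K$ with $\tau_0^{\sigma^{t_1}}\ge1-\rho$. For a depth $u$, consider the $(2J+2)^K$ tuples in which each entry is the corresponding entry of some $E^u_{\lambda_i}$ or $F^u_{\lambda_i}$. Their entropies lie in $[0,\ln|\mathcal Y|]$ and are non-increasing in $u$. Put
$$t=t_1+\lceil(2J+2)^K\rho^{-1}\ln|\mathcal Y|\rceil .$$
There is a depth $u\in[t_1,t]$ such that none of these entropies falls by more than $\rho$ from $u$ to $u+1$. Fix this $u$, and abbreviate $E(i)=E^u_{\lambda_i}$ and $F(i)=F^u_{\lambda_i}$.

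Deleting the tag at a root changes an entropy by at most $\rho\ln|\mathcal Y|$. We therefore have:

> $(*)$ In any of these tuples, replacing an entry $E(i)_j$ by $T_j^{\lambda_i}E(i)$ changes $h$ by $O(\rho)$. The same holds for $F$.

*Step 2: an energy comparable to the error.* Define the Bethe entropy per record,
$$B^\lambda(E)=\sum_jG_j^\lambda(E)-(K-1)h(E),$$
and put
$$\gamma_i=h(E(i))-h(F(i)),\qquad\beta_i=B^{\lambda_i}(E(i))-B^{\lambda_i}(F(i)).$$
Apply Proposition 3(b) to $E(i)\preceq F(i)$. By $(*)$, we have $\Gamma=\gamma_i+O(\rho)$ for every $j$. Since $\sum_j\alpha_j-(K-1)=1-\sigma$, summing over $j$ gives
$$(1-\sigma)\gamma_i-O(\rho)\le\beta_i\le\gamma_i+O(\rho).\tag{7}$$

*Step 3: raising the density.* Write $E=E(i)$, $E'=E(i+1)$, $\lambda=\lambda_i$ and $\lambda'=\lambda_{i+1}$. By (4), $E'_l\succeq E_l\succeq(1-O(\delta))E'_l$ for every $l$. Hence
$$d_l:=h(E_l,E'_{-l})-h(E')=O(\delta).$$
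By Lemma 1, upgrading entry $l$ from $E_l$ to $E_l'$ lowers $h$ by an amount between $(1-O(\delta))d_l$ and $d_l$, whichever other entries have already been upgraded. This amount is $d_l+O(\rho)$. In particular,
$$h(E)-h(E')=\sum_ld_l+O(\rho).$$

Now apply Proposition 3(a) at density $\lambda$. By Lemma 1, its upper bound can only increase when $T_j^\lambda E'$ is replaced by $T_j^{\lambda'}E'$. Then $(*)$ gives
$$h(E)-h(E_j,E'_{-j})-O(\rho)\le G_j^\lambda(E)-G_j^\lambda(E')\le h(E_j',E_{-j})-h(E')+O(\rho).$$
Both bounds equal $\sum_{l\ne j}d_l+O(\rho)$. The terms $d_l$ therefore cancel in $B^\lambda$, and
$$B^\lambda(E')=B^\lambda(E)+O(\rho).$$

For $\mu\in[\lambda,\lambda']$, the value $h(T_j^\mu E',E'_{-j})$ lies between $h(T_j^{\lambda'}E',E'_{-j})$ and $h(T_j^\lambda E,E_{-j})$. By $(*)$, it equals $h(E')+O(\delta)$. Integrating Proposition 3(c) gives
$$\lambda'B^{\lambda'}(E')-\lambda B^\lambda(E')=(\lambda'-\lambda)\big(h(E')+O(\delta)\big).$$
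Dividing by $\lambda$, we conclude that
$$(1+\delta)B^{\lambda'}(E')=B^\lambda(E)+\delta\,h(E')+O(\rho).\tag{8}$$

The same argument proves (8) for $F$. Subtracting the two equations and using the upper bound in (7), we get
$$\beta_{i+1}-\beta_i=\delta(\gamma_{i+1}-\beta_{i+1})+O(\rho)\ge-O(\rho).$$
Summing over $i$ and applying (7) at both ends yields
$$(1-\sigma)\gamma_0\le\gamma_J+O(J\rho).\tag{9}$$

*Step 4: high density.* We claim that $h(E(J))\le h(S)+\epsilon'$ for any given $\epsilon'>0$, once $\rho$ is small. Smooth the conditional law of $y$ given $S$. This gives a rule whose expected cost on the labels $S$ is at most $h(S)+\epsilon'/2$, and whose costs are bounded in terms of $\epsilon'$ and $|\mathcal Y|$.

For $j=1,\dots,K$ in turn, we replace $S_j$ by a label $S_j'$ computed from the $j$-th entry of $E^j_{\lambda_J}$. Keep the records of the root whose members in categories $l>j$ are all tagged. Their number is Poisson with mean at least $W_j/\rho$. Label their members by $S_l'$ for $l<j$ and by $S_l$ for $l>j$. Let $S_j'$ be the root label of least total cost on these records.

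Given the root's taste, these records are independent and identically distributed. By Chebyshev's inequality, the expected cost of $S'_j$ approaches that of the best label for this taste as $\rho\to0$, uniformly in $f$ and $S$. The best label is at least as good as $S_j$. After $K$ replacements the expected cost is at most $h(S)+\epsilon'$. All the new labels are computed from $E(J)$, since $u\ge K$. This proves the claim.

As $h(F(J))\ge h(X)$, we obtain $\gamma_J\le h(S)-h(X)+\epsilon'$. Finally, (3) and (5) give
$$h(E^t_{\lambda_0})\le h(E(0))=h(F(0))+\gamma_0\le h(X^u)+O(1-\lambda_0)+O(\rho)+\gamma_0 .$$
Since $h(X^u)\le h(X^t)$, the proposition follows from (9). ∎

### 4.5 Phase 1

From now on, $C$ and $a$ denote positive constants that may change from line to line. They may depend on $k$, $\zeta$, $|\mathcal Y|$, the $\nu_j$ and the $w_j$, but not on $f$, $N_0$, $s$ or $m$. We assume that $s$ is small.

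**Proposition 5.** *With probability at least $1-Ce^{-aN_0}-o(1)$, every set used in Phase 2 satisfies $p_j(P_j(N))\ge a(N/n)^{1-\alpha_j}$.*

*Proof.* The total popularity of the pilots in each category tends to $\zeta$ in probability. Given the pilots, the number of first-batch occurrences of a set $A$ of pilots in $V_j$ is then Poisson with mean $(\zeta^{K-1}/2+o(1))\,n\,p_j(A)$.

Except with probability $e^{-aN}$, at least $N$ of the $\lceil2N/\zeta\rceil$ most popular vertices are pilots. By (1), these $N$ pilots have an expected count $\mu\ge aN(n/N)^{\alpha_j}$.

By Chernoff's bound, their count is below $3\mu/4$ with probability at most $e^{-a\mu}$. A fixed set with expected count below $\mu/2$ reaches $3\mu/4$ with probability at most $e^{-a\mu}$. There are at most $(en_j/N)^N$ sets of size $N$. Since $N\le sn$, the union of these events has probability at most $Ce^{-aN}$.

Outside this union, the set $P_j(N)$, which has the largest count, has expected count at least $\mu/2$. Now sum over $N$ and $j$. ∎

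Condition on pilots and a ranking with this property. They are independent of the tastes and the ratings. Let $\hat p_j$ be $p_j$ restricted to the current set and normalized. When the current sets have size $N$ or $2N$, equation (1) gives
$$\|\hat p_j\|_2^2\le\max_v\hat p_j(v)\le CN^{-(1-\alpha_j)}.\tag{10}$$
The number of second-batch records in their product is Poisson, with mean between $aN(n/N)^{1-\sigma}$ and $CN(n/N)^{1-\sigma}$.

### 4.6 Phase 2

We need a standard uniform law of large numbers; compare [2].

**Lemma 3.** *Let $R_v$ be independent copies of a random vector $R$ in the unit ball of a separable Hilbert space, and let $\hat p$ be a probability vector. Put $\Phi_A(R)=\min_{z\in[k]}\langle A_z,R\rangle$. Then*
$$\mathbb E\sup_{\|A_1\|,\dots,\|A_k\|\le M}\Big|\sum_v\hat p(v)\Phi_A(R_v)-\mathbb E\Phi_A(R)\Big|\le4kM\|\hat p\|_2 .$$

*Proof.* By symmetrization, each one-sided supremum has expectation at most twice the Rademacher average $\mathbb E\sup_A\sum_v\pm\hat p(v)\Phi_A(R_v)$. Composing with a 1-Lipschitz function does not increase such an average [14]. Since $\min(b,b')=(b+b'-|b-b'|)/2$, the average for a minimum is at most the sum of the averages for its $k$ linear terms. Each of those is at most $M\,\mathbb E\|\sum_v\pm\hat p(v)R_v\|\le M\|\hat p\|_2$. ∎

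For the current sets and labels, let $L$ be the average cost of *all* tuples in their product, weighted by $\hat p_1\otimes\dots\otimes\hat p_K$. Let $\hat L$ be the average cost of the second-batch records in this product, or zero if there are none.

**Proposition 6.** *At the end of Phase 2,*
$$\mathbb EL\le h(X)+\eta_k(f)+\zeta+C(N_0^{-a}+s^a)+o(1).$$

*Proof.* Given the array $Y$, the second-batch records are independent samples from the weighted product. There are at most $|\mathcal C|k^{2KN}$ choices of a rule and labels. Hoeffding's inequality and a union bound give
$$\mathbb E\sup_{\text{rule, labels}}|\hat L-L|\le C(N/n)^{(1-\sigma)/2}.\tag{11}$$

For any maps $q_j:[0,1]\to[k]$, the exhaustive search considers the labels $q_j(x_v)$. It also considers a rule that is at least $e^{-\zeta}$ times the conditional law of $y$ given these labels. By (11), initially $\mathbb EL\le h(X)+\eta_k(f)+\zeta+o(1)$.

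Consider the step that enlarges category $j$. Let $e'$ range over the product of the other current sets. Work in the $L^2$ space of $\hat p_{-j}$ times counting measure on $\mathcal Y$, and put
$$R_v(e',y)=\mathbf 1\{Y_{(v,e')}=y\},\qquad A_z(e',y)=-\ln c(y\mid z,z_{e'}).$$
Before the step,
$$L\ge\sum_{v\in P_j(N)}\hat p_j(v)\Phi_A(R_v).$$
The step minimizes $\hat L$ over the labels of category $j$. So afterwards, with the new $\hat p_j$,
$$L\le\sum_{v\in P_j(2N)}\hat p_j(v)\Phi_A(R_v)+2\sup|\hat L-L| .$$

Given the tastes in the other categories, the $R_v$ are independent, identically distributed unit vectors. Lemma 3 compares both sums with $\mathbb E\Phi_A(R)$. It holds uniformly in $A$, so the dependence of $A$ on the data does no harm. By (10) and (11), the step raises $\mathbb EL$ by at most $C(N^{-a}+(N/n)^a)$. Summing these two geometric series proves the proposition. ∎

### 4.7 Phase 3

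Let $\mathcal G$ consist of the choice of pilots, their tastes, and the two batches with their ratings. Given $\mathcal G$, the tastes of the other vertices are independent and uniform.

Suppose that a vertex of category $j$ is tagged. The other members of its $m$ chosen records are independent draws from the final $\hat p_{-j}$. Its tag is therefore the outcome of an experiment $S_j$ that depends on $\mathcal G$, but not on the popularity of the vertex. These runs are independent for different vertices.

**Proposition 7.** $\ \mathbb E\,h(S)-h(X)\le K\big(\eta_k(f)+\zeta\big)+C\big(N_0^{-a}+s^a+m^{-1/2}\big)+o(1).$

*Proof.* Fix $j$, and define $A$ from the final labels as in § 4.6. A tagged vertex has a fresh row $R$, and its tag $z$ minimizes an $m$-sample estimate of $\langle A_z,R\rangle$. By Chebyshev's inequality and then Lemma 3,
$$\mathbb E\langle A_z,R\rangle\le\mathbb E\Phi_A(R)+Cm^{-1/2}\le\mathbb EL+Cm^{-1/2}+o(1).$$
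The left side is the expected cost at one further draw from $\hat p_{-j}$. By (10), that draw differs from the $m$ earlier ones with probability $1-o(1)$.

The same bound therefore holds for the expected cost of the following trial. Draw $x_j$ uniformly and label it by $S_j$. Draw the other members from $\hat p_{-j}$, with their tastes and labels. Then draw a fresh rating from $f(x)$.

For each $l\ne j$ in turn, modify the trial. Replace the draw from $\hat p_l$ by a uniform taste, and give it the label of least expected cost for that taste. To bound the effect, apply Lemma 3 to the vectors $R_v=f(x_v,\cdot)$, for $v$ in the final set of category $l$. They lie in the unit ball of the $L^2$ space of the current law of the other tastes, times counting measure on $\mathcal Y$. That law does not depend on the $x_v$. Take $A_z$ to be the expected cost of label $z$ given the other tastes and the rating. The lemma shows that the modification raises the expected cost by at most $C\|\hat p_l\|_2=o(1)$.

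In the final trial all tastes are independent and uniform. The labels are computed from $S_j$ and $x_{-j}$, so the expected cost is at least $h(S_j,X_{-j})$. Hence
$$\mathbb E\,h(S_j,X_{-j})\le\mathbb EL+Cm^{-1/2}+o(1).$$
Now apply (2) and Proposition 6. ∎

### 4.8 Phase 4

Condition on the whole array $Y$ and on everything except the query and the set-aside records. These then give independent, identically distributed pairs (view, rating), with a bounded number of possible views.

The add-one estimate from $i$ samples has expected Kullback–Leibler error at most $|\mathcal Y|/(i+1)$. A view of probability $q$ receives a Poisson$(q\sqrt n)$ number of samples, so it contributes at most $|\mathcal Y|/\sqrt n$ to the error. Since conditioning reduces entropy, the loss of the algorithm is at most
$$H(Y_e\mid\text{view},\mathcal G)+o(1).$$

The exploration in Proposition 1 applies to the bulk. For a query without pilots, the neighborhoods converge to independent trees of density $\lambda_0=(1-\zeta)^{K-1}$.

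By (1) and Proposition 5, every non-pilot vertex has a Poisson number of records usable in Phase 3, with mean bounded below by a positive constant. So vertices are tagged independently of each other and of the bulk, each with probability at least some $\rho_0>0$. This constant depends on $\zeta$, $s$ and $m$, but not on $f$ or $n$.

Let $\rho\le\rho_0$. Given $\mathcal G$, the shape of the trees and the set of tagged vertices, the tastes are still independent and uniform. Deleting tags until each vertex keeps one with probability exactly $\rho$ can only raise the entropy, and it produces $E^t_{\lambda_0}$. The loss is therefore at most
$$\mathbb E\,h(E^t_{\lambda_0})+\big(K\zeta+\pi_\Delta+Ce^{-aN_0}\big)\ln|\mathcal Y|+o(1).$$
Here $\pi_\Delta$ is the probability that the limiting trees have more than $\Delta$ vertices. The term $Ce^{-aN_0}$ covers the failure of Proposition 5.

Now apply Propositions 4, 7 and 1. Choose $\zeta$ first, then $N_0$, $s$ and $m$, then $\rho$, then $t$, and finally $\Delta$. In this order, every error term other than $K\eta_k(f)/(1-\sigma)$ can be made as small as we wish, independently of $f$.

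It remains to bound the running time. Phase 1 uses bucket sort. In Phase 2, we file each record under the step at which it enters the product. A step then takes expected time $O(N+n(N/n)^\sigma)$, and these times sum to $O(n)$. Phase 3 is a single scan. A view is computed in constant time, by stopping after $\Delta$ vertices. We have proved the following.

**Theorem 1.** *In the model of § 2, suppose that $\sigma<1$. For every $k$ and $\epsilon>0$, the other constants of the algorithm can be chosen, depending on $k$, $\epsilon$, $|\mathcal Y|$, the $\nu_j$ and the $w_j$, so that the following holds. The algorithm runs in expected time $O(n)$ and answers each query in constant time. For all large $n$ and every kernel $f$, its loss is at most*
$$\mathrm{Opt}_n(f)+\frac{K}{1-\sigma}\,\eta_k(f)+\epsilon .$$

The threshold on $n$ does not depend on $f$. We may therefore take $\epsilon=1/k$ and let $k$ grow slowly with $n$. The proof also places $\mathrm{Opt}_n(f)$ between $h(X^t)-o(1)$ and $h(X^t)+K\eta_k(f)/(1-\sigma)+\epsilon$, where the lower bound holds for every fixed $t$. This gives our main result.

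**Theorem 2.** *In the model of § 2, suppose that $\sigma<1$, and let $\omega(n)\to\infty$. If its constants vary slowly enough with $n$, the algorithm runs in expected time $O(n\,\omega(n))$ and has loss tending to the Bayes loss for every fixed measurable kernel $f$. Moreover,*
$$\lim_{n\to\infty}\mathrm{Opt}_n(f)=\lim_{t\to\infty}h(X^t).$$

## 5 Extensions

### 5.1 Other losses and other queries

The excess logarithmic loss is the expected Kullback–Leibler divergence between the Bayes posterior of $Y_e$ and our prediction. By Pinsker's inequality, the algorithm of Theorem 2 computes that posterior with vanishing expected total variation error. Acting on its prediction is therefore asymptotically optimal for every bounded loss, such as squared error in the number of stars.

By (1), every tuple is queried with probability $\Omega(n^{-K})$. So the same conclusions hold for uniformly random queries, which mostly involve unpopular vertices.

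### 5.2 The case $\sigma>1$

Call a predictor *local* if it sees only a bounded-depth neighborhood of the query, including any classes revealed in that neighborhood. Belief propagation with any fixed number of rounds is local. The *gain* of a predictor is $H(y)$ minus its loss. Let $I=H(y)-h(X)$ be the gain from knowing all tastes.

**Theorem 3.** *Consider pure Zipf laws with $\sigma>1$. For every sufficiently small $\epsilon>0$, there are sizes $\nu_j$, a constant $s>0$, and a kernel with binary ratings, finitely many classes and $I>0$, such that:*

*(a) The Bayes predictor gains at least $(1-\epsilon)I-o(1)$.*

*(b) Every local predictor gains at most $\epsilon I+o(1)$. This holds even if the classes of the most popular $s$-fraction of each category, and of a random $s$-fraction, are revealed.*

*(c) Suppose that a polynomial time algorithm has loss $\mathrm{Opt}_n+o(1)$ in this model. Then a polynomial time algorithm beats all local predictors by a positive constant in a model with the same kernel, uniform popularity, bounded average degree and a random constant fraction of revealed classes.*

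The conclusion of (c) would contradict the conjectured optimality of belief propagation among efficient algorithms for such models [8, 22]. That conjecture is unproved, so hardness beyond local predictors is conditional.

*Proof.* Let the classes be uniform in $\mathbb F_2^r$, and put $k=2^r$. A rating is 1 with probability $2/3$ if the classes of its tuple sum to zero, and with probability $1/3$ otherwise. For $K=2$ this is a planted $k$-partition. Pinsker's inequality gives $I\ge1/(18k)$.

Let every category have $N=\lfloor n/d\rfloor$ vertices, where $d=(18K/\epsilon)\,k\ln k$. We choose $s$ small and then $k$ large.

(a) By exchangeability, the entropy of the next rating is non-increasing in the number of records seen. The first $i$ ratings have joint entropy at most $KN\ln k+i\,h(X)$, given their tuples. Hence
$$\mathrm{Opt}_n\le h(X)+\frac{K\ln k}{d}+o(1)\le h(X)+\epsilon I+o(1).$$

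(b) Let $\mu$ be the posterior of the class of a vertex of category $l$, given its subtree up to some depth. The model is invariant under invertible linear maps of all classes. It is also invariant under adding one element to all classes in two categories. So the law of $\mu$ is translation invariant, and the Fourier moment $m_l=\mathbb E\hat\mu(\xi)^2$ is the same for all $\xi\ne0$.

Let $\mu_*$ be the convolution of independent such posteriors from several categories, and let $M$ be the product of their $m_l$. Parseval's identity gives
$$\mathbb E(\mu_*(z)-1/k)^2\le M/k\quad\text{for every }z.$$
Compare a record with the reference law in which its rating is independent of the subtrees. Since the rating has variance at least $2/9$, the $\chi^2$-divergence is at most $M/k$. In particular, the gain at the query is at most $\prod_lm_l/k$.

Now take an unrevealed vertex of category $j$ with $D$ child records, and let $M=\prod_{l\ne j}m_l$. For each class $z$, its likelihood ratio $\mathcal L_z$ against the reference law has second moment at most $(1+M/k)^D$. Therefore
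$$\mathbb E\hat\mu(\xi)^2\le\mathbb E\sum_z\mu(z)^2\le\mathbb E\max_z\mu(z)=\frac1k\,\mathbb E_{\rm ref}\max_z\mathcal L_z\le k^{-1/2}(1+M/k)^{D/2}.$$
If $D$ is Poisson with mean $\bar D$, averaging shows that
$$\bar DM\le\tfrac12k\ln k\quad\Longrightarrow\quad\mathbb E\hat\mu(\xi)^2\le k^{-1/4}.\tag{12}$$

A tree vertex of category $l$ is revealed with probability at most $2s^{1-\alpha_l}$. We claim that $m_l\le3s^{1-\alpha_l}$ at every depth. This holds at depth zero. An unrevealed vertex has $\bar D\le ds^{-\alpha_j}$, so by induction $\bar DM\le3^Kds^{\sigma-1}$. Since $\sigma>1$, we can choose $s$ independently of $k$ so that (12) applies. Taking $k^{-1/4}\le s$ completes the induction. The gain is then at most $3^Ks^\sigma/k$, which is at most $\epsilon I$ for small $s$.

(c) Put $i_0=\lfloor sN\rfloor$ and $C_0=2/\min_j(1-\alpha_j)$. The uniform model has $2N$ vertices per category, each revealed with probability $C_0s$. Each tuple is sampled a Poisson number of times, with mean $n\prod_jp_j(i_0)$.

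Its mean degree is at most $2^Kds^{\sigma-K}$. If $m_l\le2C_0s$ for all $l$, then $\bar DM=O(ds^{\sigma-1})$. So (12) and induction give $m_l\le2C_0s$ at every depth. Local predictors thus gain at most $18(2C_0s)^KI+o(1)$.

We now build a Zipf table from this uniform one. Represent each rank $i>i_0$ by its own unrevealed vertex. For each rank $i\le i_0$, draw a uniform class, and merge $\lceil(i_0/i)^{\alpha_j}\rceil$ unused revealed vertices of that class. The expected demand for each class is at most $C_0sN/k$, and the expected supply is $2C_0sN/k$. By Chebyshev's inequality, the supply suffices with probability $1-o(1)$.

Every merged tuple is sampled at least at its Zipf rate. Thin the records to that rate, and let repeated tuples keep their first rating. Apart from the failure event, this produces exactly the Zipf model.

Run the assumed algorithm. By (a), its loss is at most $h(X)+\epsilon I+o(1)$. Its expected loss on any tuple absent from the table is at least $h(X)$. Each tuple has query probability $\Omega(N^{-K})$, with a constant depending only on the $\alpha_j$. Hence its loss on a uniform tuple of ranks above $i_0$ is at most $h(X)+O(\epsilon)I+o(1)$.

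These tuples form at least a $4^{-K}$ fraction of the tuples of the uniform model. On the remaining tuples, or if the construction fails, predict the marginal law of $y$. For small $\epsilon$, the total gain is at least $4^{-K}I/2-o(1)$. For small $s$, this exceeds the local bound by a positive constant. ∎

## References

1. B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy", COLT 2016.
2. G. Biau, L. Devroye and G. Lugosi, "On the performance of clustering in Hilbert spaces", *IEEE Trans. Inform. Theory* 54, 2008.
3. C. Borgs, J. Chayes, C. E. Lee and D. Shah, "Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation", NIPS 2017.
4. H. Brezis and L. Oswald, "Remarks on sublinear elliptic equations", *Nonlinear Analysis* 10, 1986.
5. S. Chatterjee, "Matrix estimation by universal singular value thresholding", *Ann. Statist.* 43, 2015.
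6. B. Chin and A. Sly, "Optimal reconstruction of general sparse stochastic block models", preprint, 2021.
7. A. Condon and R. Karp, "Algorithms for graph partitioning on the planted partition model", *Random Structures and Algorithms* 18, 2001.
8. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications", *Phys. Rev. E* 84, 2011.
9. D. Dubhashi, L. Laura and A. Panconesi, "Analysis and experimental evaluation of a simple algorithm for collaborative filtering in planted partition models", FSTTCS 2003.
10. D. Gibson, J. Kleinberg and P. Raghavan, "Clustering categorical data: an approach based on dynamical systems", VLDB 1998.
11. Y. Gu and Y. Polyanskiy, "Uniqueness of BP fixed point for the Potts model and applications to community detection", arXiv:2303.14688, 2023.
12. O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, 2005.
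13. M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, 1964.
14. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
15. M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes", *IEEE Trans. Inform. Theory* 47, 2001.
16. C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: go greedy", SODA 2008.
17. C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences", *IEEE Trans. Inform. Theory* 55, 2009.
18. E. Mossel, J. Neeman and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models", *Ann. Appl. Probab.* 26, 2016.
19. F. Radicchi, "Detectability of communities in heterogeneous networks", *Phys. Rev. E* 88, 2013.
20. Y. Wang and J. Wang, "Consistent hub community detection in ultra-sparse preferential-attachment networks", arXiv:2612.30402, 2026.
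21. Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations", *IEEE Trans. Inform. Theory* 70, 2024.
22. P. Zhang, C. Moore and L. Zdeborová, "Phase transitions in semisupervised clustering of sparse networks", *Phys. Rev. E* 90, 2014.
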